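# A short proof, with corrections, of the limit-point theorem for progressive hedging in stochastic integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiansen, Dandurand, Eberhard and Oliveira described the limit points of a modified progressive hedging method for stochastic mixed-integer programs. Their setting has compact scenario sets, relatively complete recourse, a smooth strongly convex penalty, exact subproblem solutions, a nondecreasing penalty coefficient, and multipliers and weights with summable increments. We give a short proof of their main convergence theorem in this setting, using one telescoping inequality and the gradient inequality for convex functions. Existence, stationarity and cross-sectional optimality of limit points, and the cross-sectional test for local minimality, are proved as originally stated. Three further assertions, relating consensus to local minimality, are false as printed. We give a counterexample to each and prove corrected versions.

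**Keywords** Stochastic mixed-integer programming · Progressive hedging · Gauss–Seidel methods · Partial minima

**Mathematics Subject Classification** 90C11 · 90C15 · 90C26

## 1 Introduction

Progressive hedging (PH) [1] decomposes a stochastic program by scenario and penalises disagreement between the scenario copies of the first-stage decision. Its classical theory requires convexity, but it is also an effective heuristic for stochastic mixed-integer programs (SMIP) [2]. To explain this, Christiansen, Dandurand, Eberhard and Oliveira [3] studied a modified PH method as a two-block Gauss–Seidel scheme whose objective changes between iterations.

Their main convergence result [3, Theorem 36] states that limit points exist, are Fréchet stationary for a limiting objective, and are optimal once the integer variables are fixed. Three implications follow. The first tests local minimality of a limiting regularisation on its cross-sections, and the other two relate local minimality to consensus among the scenarios. The proof in [3], the only one we know, uses epi-convergence, graphical convergence of subdifferentials, an auxiliary Armijo line search, estimates on the iterations lying between the terms of a subsequence, and a subdifferential calculus for minima of convex functions.

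We show that none of these tools is needed. After division by the penalty coefficient, the objective varies by a summable amount, so the decreases obtained in the consensus steps are summable too. Every limit point is therefore a partial minimum, and a partial minimum of a smooth convex function is optimal on its own cross-section.

The ingredients are classical. For a fixed objective, the passage from descent to partial minimality goes back to Wendell and Hurter [4], and a short proof appears in Oliveira et al. [5, Proposition 11]. Geißler et al. [6, Lemma 3.2] rescale by a diverging penalty and pass to the limit, although their method reaches a partial minimum before each penalty update. Descent with summable errors is a standard device [7], as is the stationarity of partial minima when the nonsmooth part is separable [8]. The cross-sections, and the idea of moving the consensus variable towards a nearest feasible point, come from [3]. Our contribution is to combine these into a direct proof, which relies on no result from these papers.

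The theorem cannot be proved entirely as printed, because three assertions in its last two implications are false. We correct them as follows.

- Consensus need not give a local minimum of the limiting regularisation. It does so exactly when a single cross-section is active. This holds whenever the limiting penalty is infinite or exceeds an explicit threshold.
- Consensus need not give local optimality for the SMIP. It does so if the penalty stays bounded or the first stage is pure integer.
- For a diverging penalty, joint local minimality of the regularisation need not force consensus. Local minimality does force consensus once the second-stage consensus variable has been minimised out.

Section 2 fixes the setting, and Sect. 3 records two elementary facts about cross-sections. Section 4 contains the theorem, its proof and the counterexamples. Section 5 concludes, and Appendix A shows that the parameters need only converge.

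## 2 Problem setting and algorithmic framework

Let $S$ be a finite set of scenarios with probabilities $p_s>0$, and let $\mathbb X$ and $\mathbb Y$ be Euclidean spaces. The sets
$$K_s:=\{(x,y)\in\mathbb X\times\mathbb Y\mid x\in X,\ y\in Y_s(x)\}$$
are defined by linear inequalities and by integrality of specified components. Write $K:=\prod_sK_s$ and $f_s(x_s,y_s):=p_s(c^\top x_s+d_s^\top y_s)$. The SMIP is
$$\min\Big\{\sum_s f_s(x_s,y_s)\ \Big|\ (\mathbf x,\mathbf y)\in K,\ \ x_s=z,\ \ y_s=w_s\ \ (s\in S)\Big\}.\tag{1}$$

We collect the first block of variables as $\xi:=(\mathbf x,\mathbf y,\mathbf w)\in D:=K\times\mathbb Y^{|S|}$. Given a penalty function $\psi:\mathbb X\times\mathbb Y\to\mathbb R$, coefficients $\rho^n$, multipliers $\lambda^n_s$ and weights $\pi^n_s$, the scaled augmented Lagrangian is
$$g^n(\xi,z):=\sum_s\Big[\frac{f_s(x_s,y_s)+(\lambda_s^n)^\top x_s}{\rho^n}+\pi_s^n\,\psi(z-x_s,w_s-y_s)\Big].$$
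Starting from any $z^0\in\mathbb X$, the method [3, Algorithm 1] computes
$$\xi^{n+1}\in\operatorname*{argmin}_{\xi\in D}g^n(\xi,z^n),\qquad z^{n+1}\in\operatorname*{argmin}_{z\in\mathbb X}g^n(\xi^{n+1},z).\tag{2}$$

The following conditions are all implied by Assumptions 1, 2 and 29 of [3].

**Assumption 1**

1. Each $K_s$ is nonempty and compact, and $Y_s(x)\neq\emptyset$ for all $x\in X$.
2. The function $\psi$ is convex and differentiable, with $\psi(0,0)=0$ and $\psi(u,v)>\psi(u,0)$ for $v\ne0$. For some $m>0$, we have $\psi(u,v)\ge\frac m2\|(u,v)\|^2$ for all $(u,v)$.
3. For every $n$, we have $0<\rho^n\le\rho^{n+1}$, $\sum_s\lambda_s^n=0$, $\pi_s^n>0$ and $\sum_s\pi^n_s=1$. Moreover,
$$\sum_n\big(\|\lambda^{n+1}-\lambda^n\|+\|\pi^{n+1}-\pi^n\|\big)<\infty,$$
and $\pi_s:=\lim_n\pi_s^n>0$ for each $s$.

Put $\bar\rho:=\lim_n\rho^n\in(0,\infty]$ and $\bar\lambda:=\lim_n\lambda^n$. With $a_s:=(p_sc+\bar\lambda_s,\ p_sd_s)$, define
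$$\ell(\xi):=\sum_s a_s^\top(x_s,y_s),\qquad P(\xi,z):=\sum_s\pi_s\psi(z-x_s,w_s-y_s).$$
With the convention $1/\infty=0$, the limit of $g^n$ is the convex differentiable function
$$g^*:=\ell/\bar\rho+P.$$
(The sign of the multiplier term follows [3, (17a) and (23)]; it is reversed in [3, (25)].) Since the multipliers sum to zero, $P=0$ and $\ell=\sum_sf_s$ at every feasible point of (1).

**Definition 1** A *cross-section* is a nonempty subset $C$ of $K$ obtained by fixing all integer variables. We write $D_C:=C\times\mathbb Y^{|S|}$. The *limiting regularisation*, its cross-sectional values and its *reduced* form are
$$\phi^*(z,\mathbf w):=\min_{(\mathbf x,\mathbf y)\in K}g^*(\xi,z),\qquad \phi^*(z,\mathbf w\mid C):=\min_{(\mathbf x,\mathbf y)\in C}g^*(\xi,z),\qquad \hat\phi^*(z):=\min_{\mathbf w}\phi^*(z,\mathbf w).$$
The cross-section $C$ is *active* at $(z,\mathbf w)$ if $\phi^*(z,\mathbf w\mid C)=\phi^*(z,\mathbf w)$.

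The word "persistent" is used in two senses in [3], and we treat both. Let $\varphi^n(z,\mathbf w):=\rho^n\min_{(\mathbf x,\mathbf y)\in K}g^n(\xi,z)$.

**Definition 2** A point $(\bar z,\bar{\mathbf w})$ is *persistent* if $\sup_n\varphi^n(\bar z,\bar{\mathbf w})<\infty$. It is a *persistent limit* if, for some parameter sequence with $\rho^n\uparrow\infty$ and bounded multipliers summing to zero, it is the limit of points $(\tilde z^n,\tilde{\mathbf w}^n)$ such that:

- $\tilde z^n$ is a local minimum of $z\mapsto\min_{\mathbf w}\varphi^n(z,\mathbf w)$;
- $\tilde{\mathbf w}^n$ attains the inner minimum at $\tilde z^n$;
- the values $\varphi^n(\tilde z^n,\tilde{\mathbf w}^n)$ are bounded above.

The first sense is the one verified in the proof of [3, Theorem 36]. The second is [3, Definition 3].

## 3 Properties of the cross-sections

There are finitely many cross-sections. Each is compact and convex, and any two are at distance at least one. The functions $\phi^*(\cdot,\cdot\mid C)$ are continuous, being minima of a continuous function over a fixed compact set.

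**Lemma 1** *Let $h=\min_ih_i$ be the minimum of finitely many continuous functions. A point $b$ is a local minimum of $h$ if and only if it is a local minimum of every $h_i$ with $h_i(b)=h(b)$.*

**Proof** By continuity, near $b$ the function $h$ is the minimum of these $h_i$ alone. They all take the value $h(b)$ at $b$. □

**Definition 3** A point $(\bar\xi,\bar z)\in D\times\mathbb X$ is a *partial minimum* of $g$ if $\bar\xi$ minimises $g(\cdot,\bar z)$ on $D$ and $\bar z$ minimises $g(\bar\xi,\cdot)$ on $\mathbb X$.

**Lemma 2** *Let $g$ be convex and differentiable, and let $(\bar\xi,\bar z)$ be a partial minimum of $g$ with $\bar\xi\in D_C$. Then $(\bar\xi,\bar z)$ minimises $g$ on $D_C\times\mathbb X$ and is a local minimum of $g$ on $D\times\mathbb X$.*

**Proof** We have $\nabla_zg(\bar\xi,\bar z)=0$. As $D_C$ is convex, we also have $\langle\nabla_\xi g(\bar\xi,\bar z),\xi-\bar\xi\rangle\ge0$ for $\xi\in D_C$. The gradient inequality now gives $g(\xi,z)\ge g(\bar\xi,\bar z)$ on $D_C\times\mathbb X$. Finally, every point of $D$ at distance less than one from $\bar\xi$ lies in $D_C$. □

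## 4 Analysis of the Gauss–Seidel sequence

### 4.1 On the partial minimality of limit points

The next proposition is the entire convergence analysis.

**Proposition 3** *Under Assumption 1, the sequence $(\xi^{n+1},z^n)$ generated by (2) is bounded. Each of its limit points is a partial minimum of $g^*$ and satisfies $\bar{\mathbf w}=\bar{\mathbf y}$.*

**Proof** Assumption 1(2) forces $\mathbf w^{n+1}=\mathbf y^{n+1}$, so $(\xi^{n+1})$ is bounded. Comparing $z^{n+1}$ with $z=0$ in (2) gives
$$\frac m2\sum_s\pi^n_s\|z^{n+1}-x_s^{n+1}\|^2\le\sum_s\pi^n_s\psi(-x_s^{n+1},0).$$
The right-hand side is bounded and the weights sum to one, so $(z^n)$ is bounded.

The function $g^n$ is linear in $(1/\rho^n,\lambda^n/\rho^n,\pi^n)$, with coefficients continuous in $(\xi,z)$. This parameter sequence has summable increments: $1/\rho^n$ is monotone and bounded, and summability of increments is preserved by products. Hence $g^n\to g^*$ uniformly on bounded sets, and the numbers
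$$\varepsilon_n:=|g^{n+1}(\xi^{n+1},z^{n+1})-g^n(\xi^{n+1},z^{n+1})|$$
are summable.

Put $V_n:=g^n(\xi^{n+1},z^n)$, and let $\Delta_n:=V_n-g^n(\xi^{n+1},z^{n+1})\ge0$ be the decrease in the consensus step. The choice of $\xi^{n+2}$ gives
$$V_{n+1}\le g^{n+1}(\xi^{n+1},z^{n+1})\le V_n-\Delta_n+\varepsilon_n.\tag{3}$$
Since $(V_n)$ is bounded, summing (3) shows that $\sum_n\Delta_n<\infty$. In particular, $\Delta_n\to0$.

For any $\xi\in D$ and $z\in\mathbb X$, the two steps in (2) give
$$V_n\le g^n(\xi,z^n),\qquad V_n\le g^n(\xi^{n+1},z)+\Delta_n.\tag{4}$$
Along a subsequence with $(\xi^{n+1},z^n)\to(\bar\xi,\bar z)$, these inequalities become $g^*(\bar\xi,\bar z)\le g^*(\xi,\bar z)$ and $g^*(\bar\xi,\bar z)\le g^*(\bar\xi,z)$. □

### 4.2 The limit-point theorem

We say that a limit point has *consensus* if $\bar x_s=\bar z$ for all $s$. As $\bar{\mathbf w}=\bar{\mathbf y}$, this is equivalent to $P(\bar\xi,\bar z)=0$. Define the threshold
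$$\tilde\rho:=\max_{s\in S}\frac{2\|a_s\|}{m\pi_s}.$$

**Theorem 4** *Under Assumption 1, the sequence $(\xi^{n+1},z^n)$ generated by (2) has a limit point. Let $(\bar\xi,\bar z)$ be any limit point, and let $\bar C$ be the cross-section containing $(\bar{\mathbf x},\bar{\mathbf y})$. Then $(\bar\xi,\bar z)$ is a local minimum, and hence a Fréchet stationary point, of $g^*$ on $D\times\mathbb X$. The point $(\bar z,\bar{\mathbf w})$ globally minimises $\phi^*(\cdot,\cdot\mid\bar C)$. Moreover:*

1. *$(\bar z,\bar{\mathbf w})$ is a local minimum of $\phi^*$ if and only if it is a local minimum of $\phi^*(\cdot,\cdot\mid C)$ for every $C$ active there.*

2. *Suppose that consensus holds. Then $(\bar{\mathbf x},\bar{\mathbf y})$ is feasible for (1), $(\bar z,\bar{\mathbf w})$ is persistent, and the following hold.*

   *(a) $(\bar z,\bar{\mathbf w})$ is a local minimum of $\phi^*$ if and only if $\bar C$ is the only cross-section active there. This is the case whenever $\bar\rho>\tilde\rho$, and in particular when $\bar\rho=\infty$.*

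   *(b) If $\bar\rho<\infty$ or all first-stage variables are integer, then $(\bar{\mathbf x},\bar{\mathbf y})$ is locally optimal for (1) and $(\bar z,\bar{\mathbf w})$ is a persistent limit.*

3. *If $\bar\rho=\infty$, then $\bar z$ is a local minimum of $\hat\phi^*$ if and only if consensus holds.*

**Proof** By Proposition 3 and Lemma 2, limit points exist, minimise $g^*$ on $D_{\bar C}\times\mathbb X$, and are local minima on $D\times\mathbb X$. At a local minimum, zero is by definition a Fréchet subgradient of the sum of $g^*$ and the indicator function of $D\times\mathbb X$. Since $\bar\xi$ minimises $g^*(\cdot,\bar z)$ on $D$, we have, for all $(z,\mathbf w)$,
$$\hat\phi^*(\bar z)=\phi^*(\bar z,\bar{\mathbf w})=\phi^*(\bar z,\bar{\mathbf w}\mid\bar C)=g^*(\bar\xi,\bar z)\le\phi^*(z,\mathbf w\mid\bar C).\tag{5}$$
Thus $\bar C$ is active and cross-sectional optimality holds.

*Part 1.* Apply Lemma 1.

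*Part 2.* Feasibility is immediate. Persistence follows from
$$\varphi^n(\bar z,\bar{\mathbf w})\le\rho^ng^n(\bar\xi,\bar z)=\sum_sf_s(\bar x_s,\bar y_s).$$

(a) If only $\bar C$ is active, local minimality follows from (5) and Part 1. Otherwise, some minimiser $(\mathbf x',\mathbf y')$ in the definition of $\phi^*(\bar z,\bar{\mathbf w})$ differs from $(\bar{\mathbf x},\bar{\mathbf y})$ in an integer variable of some scenario $r$. This minimisation separates by scenario, so we may assume that the two agree in all other scenarios.

Put $e:=(\bar z-x_r',\bar w_r-y_r')$, so that $\|e\|\ge1$. Equality of the two objective values gives
$$\frac m2\pi_r\|e\|^2\le\pi_r\psi(e)=a_r^\top e/\bar\rho,$$
and hence $\bar\rho\le\tilde\rho$. Now keep $(\mathbf x',\mathbf y')$ fixed and move $(z,w_r)$ from $(\bar z,\bar w_r)$ by $-\tau e$, with $\tau>0$ small. By convexity, the penalty term of scenario $r$ falls by at least $\tau\pi_r\psi(e)>0$. The other terms rise by $o(\tau)$, because $\nabla\psi(0,0)=0$. So $(\bar z,\bar{\mathbf w})$ is not a local minimum of $\phi^*$.

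(b) Put $G_\rho:=\ell+\rho P$. We first find a finite $\rho'>0$ such that $\bar\xi$ minimises $G_{\rho'}(\cdot,\bar z)$ on $D$. If $\bar\rho<\infty$, take $\rho'=\bar\rho$.

Suppose instead that the first stage is pure integer. Then $\mathbf x^{n+1}=\bar{\mathbf x}$ eventually along the convergent subsequence. For those $n$, (2) shows that $y_s^{n+1}$ minimises $f_s(\bar z,\cdot)$ on $Y_s(\bar z)$, and therefore so does $\bar y_s$. Thus $\ell(\xi)\ge\ell(\bar\xi)$ for all $\xi\in D$ with $\mathbf x=\bar{\mathbf x}$. For all other $\xi\in D$, we have $P(\xi,\bar z)\ge\frac m2\min_s\pi_s$. As $\ell$ is bounded on $D$, any sufficiently large $\rho'$ will do.

Let $\rho>\rho'$. Since $G_\rho=G_{\rho'}+(\rho-\rho')P$, the point $\bar\xi$ minimises $G_\rho(\cdot,\bar z)$ on $D$, and every minimiser $\xi$ has $P(\xi,\bar z)=0$. As $P\ge0$, each such pair $(\xi,\bar z)$ is a partial minimum of $G_\rho$, and Lemma 2 applies to it.

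Taking $\xi=\bar\xi$ gives local optimality for (1), because $G_\rho=\sum_sf_s$ at feasible points. Taking all minimisers $\xi$ shows that $\bar z$ minimises each of the continuous functions
$$z\mapsto\min_{\xi\in D_C}G_\rho(\xi,z)=\min_{(\mathbf x,\mathbf y)\in C}G_\rho(\mathbf x,\mathbf y,\mathbf y,z)$$
that attains the minimum over $C$ at $\bar z$. By Lemma 1, $\bar z$ is a local minimum of $z\mapsto\min_{\xi\in D}G_\rho(\xi,z)$. The value there is attained at $\bar\xi$ and does not depend on $\rho$. The constant sequence $(\bar z,\bar{\mathbf w})$, with parameters $\bar\lambda$, $\pi$ and $\rho\uparrow\infty$, therefore satisfies Definition 2.

*Part 3.* Here $g^*=P$. Each $K_s$ projects onto $X$ by Assumption 1(1), so
$$\hat\phi^*(z)=\min_{x\in X}\psi(z-x,0).$$
If $x$ attains this minimum at $\bar z$, convexity gives
$$\hat\phi^*(\bar z+\tau(x-\bar z))\le(1-\tau)\hat\phi^*(\bar z)\qquad(0<\tau<1).$$
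As $\hat\phi^*\ge0$, the point $\bar z$ is a local minimum exactly when $\hat\phi^*(\bar z)=0$. By (5), this means $P(\bar\xi,\bar z)=0$, which is consensus. □

### 4.3 On the necessity of the corrections

Theorem 4 departs from [3, Theorem 36] in three places. The printed statement asserts local minimality in Part 2(a), and local optimality in Part 2(b), without further conditions. In Part 3, it assumes a local minimum of $\phi^*$ rather than of $\hat\phi^*$.

The following examples refute these three assertions. Each uses $\psi(u,v)=u^2+v^2$ (so $m=2$), $\lambda^n=0$ and $\pi^n=p$, and each satisfies Assumptions 1, 2 and 29 of [3].

**Example 1** (Part 2(a)) Take one scenario with $X=\{0,1\}$, $Y(x)=\{0\}$ and $f(x,y)=-x$. Let $\rho^n=1$ and $z^0=0$. Both values of $x$ solve the first subproblem, so the zero sequence satisfies (2), and it has consensus. However,
$$\phi^*(z,w)=w^2+\min\{z^2,\ z^2-2z\}$$
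has no local minimum at the origin. Here $\bar\rho=\tilde\rho=1$, so the threshold is sharp.

**Example 2** (Part 2(b)) Take one scenario with $X=[0,2]$, $Y(x)=\{0\}$ and $f(x,y)=x$. Let $\rho^n=2^n$ and $z^0=2$. Then $x^{n+1}=z^{n+1}=z^n-2^{-n-1}$, so $z^n=1+2^{-n}\to1$.

The limit has consensus and globally minimises $\phi^*$, but $x=1$ is not locally optimal for (1). Nor is the limit a persistent limit: for every $\rho>0$, the convex function $z\mapsto\min_{x\in X}\{x+\rho(z-x)^2\}$ has the unique minimiser $0$. Similar stalling under rapidly growing penalties is known in convex optimisation [9, Sect. 3].

**Example 3** (Part 3) We use the instance of [3, Example 1]. There are two equally likely scenarios, with
$$X=\{0,1\},\qquad Y_1(x)=[x,1],\qquad Y_2(x)=[1-x,1],\qquad f_s(x_s,y_s)=y_s/2.$$
Let $\rho^n=2^n$ and $z^0=\frac12$. Every iteration returns $\mathbf x=(0,1)$, $\mathbf y=\mathbf w=(0,0)$ and $z=\frac12$, so consensus fails.

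At this point $\phi^*(\bar z,\bar{\mathbf w}\mid\bar C)=\frac14$. Changing either $x_s$ forces $y_s=1$, so every other cross-section has value at least $\frac34$. By (5) and Part 1, $(\bar z,\bar{\mathbf w})$ is a local minimum of $\phi^*$.

The opposite conclusion in [3, Example 2] rests on values from which $\mathbf w$ has been minimised out. Indeed, $\hat\phi^*(z)=\min\{z^2,(z-1)^2\}$ has no local minimum at $\frac12$. The reduced function is also the one used in [3, Assumption 9(3)], so Part 3 appears to be the intended statement.

## 5 Conclusions

Under Assumption 1, the convergence analysis of the modified PH method reduces to inequality (3) and Lemma 2. Limit points are partial minima of the limiting objective and are optimal on their own cross-sections. Consensus certifies local optimality for the SMIP when the penalty is bounded or the first stage is pure integer. With continuous first-stage variables, a rapidly growing penalty can halt the iterates at a feasible point that is not locally optimal. This is consistent with the poor solution quality reported in [3, Sect. 6.1.4] for runs continued beyond integer consensus.

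## Appendix A: Convergent parameters suffice

The following extension is not needed for Theorem 4. Its proof adapts a device from stochastic approximation, in which a small set of critical values forces a Lyapunov function to converge [10, Proposition 6.4].

**Proposition 5** *Theorem 4 remains true if the monotonicity and summability conditions in Assumption 1(3) are replaced by $\rho^n\to\bar\rho\in(0,\infty]$, $\lambda^n\to\bar\lambda$ and $\pi^n_s\to\pi_s>0$ for each $s$.*

**Proof** Beyond convergence of the parameters, those conditions were used only to obtain $\Delta_n\to0$. Boundedness, (3) and (4) still hold, and $\varepsilon_n\to0$. By (3), it suffices to show that $(V_n)$ converges.

Suppose that it does not. Choose $\kappa$ strictly between $\liminf_nV_n$ and $\limsup_nV_n$, and different from the finitely many numbers $\inf_{D_C\times\mathbb X}g^*$. There are infinitely many $n$ with $V_n\le\kappa<V_{n+1}$. For these $n$, (3) gives
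$$\Delta_n<\varepsilon_n\qquad\text{and}\qquad\kappa-\varepsilon_n<V_n\le\kappa.$$
By (4), a limit point of the corresponding iterates $(\xi^{n+1},z^n)$ is a partial minimum of $g^*$ with value $\kappa$. Lemma 2 then makes $\kappa$ one of the excluded numbers, a contradiction. □
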